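# The Price of Collusion in Crowd Sensing with Mutually Informed Agents and Lossy Side Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcer with a fixed budget buys data over $N$ rounds from $M\ge2$ risk-neutral agents who know each other's costs. Any group of agents may secretly rig its bids, randomize jointly, and make side payments, of which a known fraction $\lambda$ reaches the recipient. We determine what fraction of the affordable data the crowdsourcer can guarantee in expectation. Treating identical agents alike yields at most $1/\ln(MN)$. With deliberate bias, the optimal fraction for fixed $0<\lambda<1$ is $\Theta\big((\log MN)^{-2/(M+1)}\big)$. For fixed $0\le\lambda<1$, as $N$ and $M/\log\log N$ grow, it tends to exactly $(1-\lambda)/(2-\lambda)$. The limit becomes exactly $1-\lambda$ if $O(\log\log MN)$ agents may be left out of the benchmark. Our mechanisms work for every monotone subadditive value of data. Honest reporting is their unique equilibrium, and no coalition can improve on it. The impossibility results hold for all mechanisms, including those that allow a cartel to form.

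## 1 Introduction

A crowd sensing platform pays drivers or phone users to take measurements. It has a fixed budget and does not know what a measurement costs each participant. The participants often know one another well and can agree to overstate their costs. They then collect the same budget for less work. How much data must the platform lose as a result?

Xu et al. (2018) studied this question for agents who know each other's costs. They proposed favoring some agents over others, so that every cartel has a member who wants to leave. Their mechanism has zero regret for identical agents under their equilibrium notion. For heterogeneous agents they bound its regret but leave the best possible regret undetermined, and their agents make no side payments.

Side payments are a serious obstacle. With lossless side payments, only posted prices resist collusion in dominant strategies (Goldberg and Hartline, 2005). The positive results of Che and Kim (2006) use a prior and have no hard budget. In budget-feasible procurement (Singer, 2010), a cartel with lossless side payments acts as one seller of $n=MN$ units. Against such a seller, truthful mechanisms lose a factor $\ln n$ (Chan and Chen, 2014). Later work either discounts the largest seller in the benchmark (Neogi et al., 2025) or meets the same logarithmic barrier (Anagnostides et al., 2026).

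Illicit payments are costly to hide and enforce, however. Following Laffont and Tirole (1991) and Tirole (1992), we let only a fraction $\lambda$ of each side payment arrive. That literature deters bribery by rewarding a supervisor. Laffont and Martimort (1997) and Ishiguro (2004) show in two-agent models that discrimination can also help. Under a hard budget there is a further difficulty: rewards reduce the money available for data, and the reward offered in one state finances the bribes in another.

In this paper we solve the resulting trade-off. The ratio of a mechanism is the fraction of the affordable data that it guarantees. For mutually informed, risk-neutral agents we prove the following.

- If $O(\log\log MN)$ agents of a much larger crowd may be left out of the benchmark, the optimal ratio is $1-\lambda$. This is exactly the share of a side payment that is lost.
- Against the full benchmark, with many rounds and $M\gg\log\log N$, the optimal ratio is $(1-\lambda)/(2-\lambda)$.
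- For all $M\ge2$ and $N$, and fixed $0<\lambda<1$, the optimal ratio has order $(\log MN)^{-2/(M+1)}$. A constant ratio is therefore possible exactly when $M=\Omega(\log\log N)$.

Chan and Chen (2014, Section 1.3) ask whether their barrier can be passed by a mechanism with a unique equilibrium, or under iterated dominance. Our results show that it can, asymptotically, for two or more mutually informed sellers. The improvement survives collusion if and only if side payments are lossy.

Section 2 sets up the model, Section 3 presents the mechanism and its guarantees, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Problem formulation

There are $M\ge2$ agents and $N\ge1$ rounds. We normalize the budget to $1$. A *task* is a pair $(m,n)\in[M]\times[N]$, and a *plan* is a set $S$ of tasks. Let $x_m(S)$ be the number of tasks of agent $m$ in $S$.

Agent $m$ has a *threshold* $T_m\in[0,1]$, which is her cost per task. The vector $T$ is common knowledge among the agents and unknown to the crowdsourcer. It is *homogeneous* if its entries are equal. The cost vector of a plan is $c_T(S)=(T_mx_m(S))_m$. The plan is *affordable* if $\|c_T(S)\|\le1$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, vector inequalities are coordinatewise, and
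$$L=1+\lfloor\log_2 MN\rfloor .$$

A *mechanism* gives each agent a set of strategies. It maps each strategy profile to a lottery over pairs $(S,p)$, where the payments satisfy $p\ge0$ and $\|p\|\le1$. Interactive protocols are included. The budget holds in every realization, and an agent may be paid without performing a task.

### 2.1 Objective of the crowdsourcer

The crowdsourcer values a plan at $v(S)$. The function $v$ is monotone and subadditive with $v(\emptyset)=0$, and is scaled so that the best single task has value $1$. Examples are the *counting value* $v(S)=|S|$ of Xu et al. (2018) and weighted coverage (Zheng et al., 2017).

Let $\alpha^*\in[1,MN]$ be the largest value of an affordable plan, and let $\tilde\alpha$ be the expected value obtained. The *regret* is $\beta=\alpha^*-\tilde\alpha$. *Ratio* $\rho$ means that $\tilde\alpha\ge\rho\alpha^*$ for every $T$.

### 2.2 Objective of agents

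Agent $m$ maximizes the expectation of $p_m-T_mx_m(S)+t_m$, where $t_m$ is her net side payment. This is the usual utility in procurement. It differs from that of Xu et al., whose agents maximize gross pay and use effort only to break ties.

Fix $\lambda\in[0,1]$, known to the crowdsourcer. A vector $t$ is a *$\lambda$-transfer* if $\sum_mt_m^+\le\lambda\sum_mt_m^-$. Equivalently,
$$w\cdot t\le0\quad\text{for all }w\in[\lambda,1]^M. \tag{1}$$
These vectors form a polyhedral cone. A side payment that depends on the outcome can therefore be replaced by its expectation.

### 2.3 Equilibrium of colluding agents

An *agreement* of a coalition consists of a lottery over its joint strategies and a $\lambda$-transfer among its members. It *improves* on another course of action if no member's expected utility falls and some member's rises. In place of the perfect cooperative equilibrium used by Xu et al., we use strong equilibrium (Aumann, 1959) with these side payments, and we also require uniqueness.

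**Definition 1.** A mechanism in which every agent reports the whole vector of thresholds is *$\lambda$-collusion-proof* if the following hold for every $T$.

1. Honest reporting is the only profile that survives two rounds of elimination of strictly dominated strategies.
2. No coalition has an agreement that improves on honest reporting when the remaining agents are honest.
3. An honest agent never receives negative utility, whatever the others report.

The guarantees of such a mechanism refer to honest reporting. Our impossibility results use a much weaker requirement.

**Definition 2.** An agreement of all $M$ agents is *efficient* if it gives every agent nonnegative expected utility and no other agreement of all agents improves on it. A mechanism *admits* a guarantee if, for every $T$ under consideration, some efficient agreement meets the guarantee.

A collusion-proof mechanism admits its own guarantees. Definition 2 also covers mechanisms under which a cartel forms and exchanges money, even if the crowdsourcer picks which efficient agreement it reaches.

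## 3 Main results

We first record why bias is needed. The proof, in Appendix B, is the single-seller argument of Chan and Chen (2014) applied to the cartel.

**Proposition 1.** *Let $\lambda\in[0,1]$ and let $v$ be the counting value. Suppose that a mechanism admits ratio $\rho$ on homogeneous thresholds, through agreements that give all agents the same expected workload and net income. Then $\rho\le1/\sum_{k=1}^{MN}k^{-1}$.*

### 3.1 The Shifting Bias Mechanism

Suppose that the crowdsourcer spends $\rho$ on wages and gives the remaining $1-\rho$ to a favored team. The team loses this bonus if the reports indicate that less data is affordable. A cartel that overstates its costs must then compensate the team. It has at most $1$ to spend, of which $\lambda$ arrives, so it fails if $1-\rho\ge\lambda$.

A fixed team would need a larger bonus at each of about $\log MN$ scales of $\alpha^*$, which would exhaust the budget. We instead favor a *different* team at each scale, so that the same money guards all scales. Teams need only be nearly disjoint, so $O(\log\log MN)$ agents suffice to form them.

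We now separate the choice of work and pay from the elicitation of $T$. A *schedule* assigns to each $T$ a payment vector $y_T$ and a nonnegative weighting $\mu_T$ of plans. We extend $c_T$ and $v$ linearly to weightings, and write $\delta_S$ for unit weight on $S$. Let $n_T(S)$ be the least number of affordable plans into which $S$ can be partitioned.

The schedule is *feasible* if, for all $T$,
$$y_T\ge c_T(\mu_T),\qquad\|y_T\|\le1,\qquad\sum_S\mu_T(S)\,n_T(S)\le1 .$$
It is *stable* if for every $T$ there is a $w\in[\lambda,1]^M$ such that, with $U=w\cdot(y_T-c_T(\mu_T))$, all $T'$ and $m$ satisfy
$$w\cdot\big(y_{T'}-c_T(\mu_{T'})\big)\le U, \tag{S1}$$
$$w_m\,y_{T',m}\le U. \tag{S2}$$

A feasible schedule defines a lottery $f(T)$ as follows. Split each $S$ into $n_T(S)$ affordable parts and give each part probability $\mu_T(S)$. The empty plan gets the remaining probability. When plan $R$ is drawn, pay
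$$p=c_T(R)+\big(1-\|c_T(R)\|\big)\,\frac{y_T-c_T(\mu_T)}{1-\|c_T(\mu_T)\|}, \tag{2}$$
where the fraction is read as $0$ if its denominator vanishes.

> **Algorithm 1: Shifting Bias Mechanism**
>
> *Input:* a feasible schedule and $\zeta\in(0,1/2)$.
>
> 1. Each agent $m$ reports a vector $\hat T^m\in[0,1]^M$. The entry $\hat T^m_m$ is her binding *bid*.
> 2. Call $m$ *accurate* if $\hat T^m_j=\hat T^j_j$ for all $j\ne m$. Call her *endorsed* if she is accurate and all other agents report one common vector $T'$.
> 3. Run exactly one of the following branches.
>    - **Audit** (probability $\zeta$). Draw an agent and a price in $[0,1]$ uniformly. If her bid is at most the price, buy one task from her at that price.
>    - **Reward** (probability $\zeta$). Pay $1/M$ to each accurate agent.
>    - **Purchase** (probability $1-2\zeta$). If someone is endorsed, draw $(R,p)$ from $f(T')$. Each endorsed agent $m$ with $p_m\ge\hat T^m_mx_m(R)$ performs her tasks in $R$ and receives $p_m$. Nobody else works or is paid.

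The audit is the procedure of Becker et al. (1964). Small lotteries that pin down reports, and outcomes determined by the other agents' reports, come from implementation theory (Abreu and Matsushima, 1992; Sjöström, 1994). Our contribution lies in the schedules and the matching limits.

**Lemma 1.** *If $\lambda>0$ and the schedule is feasible and stable, then Algorithm 1 is $\lambda$-collusion-proof and $\tilde\alpha\ge(1-2\zeta)v(\mu_T)$.*

Appendix A contains the proof.

### 3.2 Optimality in large crowds

For a set $H$ of agents, let $\alpha^*_{-H}$ be the largest value of an affordable plan that uses no agent of $H$.

**Theorem 1.** *For $\lambda\in[0,1)$ and $\varepsilon\in(0,1)$ there are constants $C,\eta>0$, depending only on $\lambda$ and $\varepsilon$, with the following properties.*

*(a) Let $H\subsetneq[M]$ have at least $C\log(2L)$ members. For every $v$, some $\lambda$-collusion-proof mechanism has $\tilde\alpha\ge(1-\lambda-\varepsilon)\alpha^*_{-H}$ for all $T$. For the counting value this gives*
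$$\beta\le(\lambda+\varepsilon)\alpha^*+|H|N .$$

*(b) For the counting value and $MN\ge1/\eta$, no mechanism admits $\beta\le(\lambda-\varepsilon)\alpha^*+\eta MN$, even on homogeneous thresholds.*

When $M/\log(2L)\to\infty$ we can take $|H|N=o(MN)$, so the coefficient $\lambda$ is optimal. For homogeneous thresholds and the counting value, $\alpha^*_{-H}\ge(1-|H|/M)\alpha^*$. The optimal ratio on such thresholds therefore tends to $1-\lambda$. The proof is in Appendix C.

### 3.3 Optimal ratio with heterogeneous thresholds

#### 3.3.1 The exact constant

A mechanism that competes with $\alpha^*$ must be willing to hire anyone, including a favored agent. The cartel can then compensate that agent without loss, by reporting thresholds under which she earns the wages. The condition $1-\rho\ge\lambda$ becomes $1-\rho\ge\rho+\lambda(1-\rho)$. This gives the right answer.

**Theorem 2.** *For $\lambda\in[0,1)$ and $\varepsilon\in(0,1)$ there is a constant $C=C(\lambda,\varepsilon)$ with the following properties.*

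*(a) If $M\ge C\log(2L)$, then for every $v$ some $\lambda$-collusion-proof mechanism has ratio $\frac{1-\lambda}{2-\lambda}-\varepsilon$.*

*(b) If $N\ge C$, then no mechanism admits ratio $\frac{1-\lambda}{2-\lambda}+\varepsilon$ for the counting value.*

In this regime, heterogeneity raises the optimal approximation factor from $1/(1-\lambda)$ to exactly $1+1/(1-\lambda)$. The proof is in Appendix D.

#### 3.3.2 Any number of agents

With few agents there are too few teams. The mechanism can still tilt the bonuses slightly, in a direction that depends on the scale. Define
$$\Phi=\frac1L\,\max\{1,(1-\lambda)L\}^{\frac{M-1}{M+1}} .$$

**Theorem 3.** *Let $M\ge2$, $N\ge1$ and $\lambda\in(0,1]$.*

*(a) For every $v$, some $\lambda$-collusion-proof mechanism has ratio $10^{-6}\Phi$.*

*(b) For the counting value, no mechanism admits a ratio above $120\,\Phi/\lambda$, even on homogeneous thresholds.*

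For $\lambda\ge1/2$ the bounds match up to an absolute constant, jointly in all three parameters. At $\lambda=1$ they recover the logarithmic barrier. For fixed $\lambda\in(0,1)$, the optimal ratio has order $(\log N)^{-2/3}$ with two agents and $(\log N)^{-1/2}$ with three. Part (b) also shows that, for $\lambda>0$, the condition on $M$ in Theorem 2(a) is of the right order.

The proof is in Appendix E. Across scales, the agents' payoffs must form a sequence in which each point is far from the convex hull of its predecessors. This is a convexified packing in the sense of Artstein et al. (2004). The exponent comes from the geometry of caps of a ball, as in Dudley (1974).

## 4 Discussion

We have determined the cost of collusion for a budget-limited buyer facing mutually informed agents. The results support the suggestion of Xu et al. (2018) that bias is the right tool. Without bias the loss is at least logarithmic, even when side payments are impossible. With bias, any fixed loss on side payments allows a constant ratio once there are about $\log\log N$ agents.

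The model has limits. Our mechanisms rely on exact mutual knowledge of the thresholds and on risk neutrality, and their value guarantees hold in expectation. Agreements are covert, so outsiders do not react to them. We make no claim about running time for general $v$, and the constants in Theorem 3 are crude.

Three questions remain. What is the exact constant in Theorem 2 when $N$ is bounded? How does the ratio in Theorem 3 behave as $\lambda\to0$? How much survives if agents know only an estimate of $\alpha^*$?

## Appendix A: Proof of Lemma 1

The fraction in (2) is a nonnegative vector of norm at most $1$. Every outcome $(R,p)$ of $f(T)$ thus has $p\ge c_T(R)$ and $\|p\|\le1$. Each agent's expected workload equals her workload under $\mu_T$, so the expected payment is $y_T$. By subadditivity, the expected value is at least $v(\mu_T)$. Under honest reporting the purchase branch executes $f(T)$ in full, which gives the bound on $\tilde\alpha$.

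An accurate agent's report equals the vector of bids. If two agents are endorsed, both report this vector, and hence so does everyone. So either all reports coincide or at most one agent is endorsed. In particular $T'$ is well defined, and every branch respects the budget.

**Dominance.** An agent's own bid affects neither her accuracy, nor her endorsement, nor the lottery from which her offer is drawn. In the purchase branch, a truthful bid accepts exactly the offers of nonnegative utility. If she is audited, a bid $b$ earns $\int_b^1(\pi-T_m)\,d\pi$, which is uniquely maximized at $b=T_m$. Hence any report with a false bid is strictly dominated by the same report with a true bid. This also proves condition 3 of Definition 1.

Once all bids are true, an accurate report earns $1/M$ in the reward branch and at least $0$ in the purchase branch. An inaccurate report earns $0$ in both. This proves condition 1.

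**Coalitions.** Under honest reporting, every agent already has her maximum possible expected utility in the audit and reward branches. It remains to consider the purchase branch.

Suppose that some agent is outside the coalition. A member can then be endorsed only with $T'=T$. She receives her part of $f(T)$, which has nonnegative utility, or nothing. So no member gains before side payments, and side payments sum to at most $0$.

Now suppose that all agents collude, and let $w$ be the stability weights at $T$. A joint report yields $f(T')$ in full, or an offer to one agent, or nothing. The $w$-weighted utility is at most $U$ in each case, by (S1), (S2) and $U\ge0$ respectively. Lotteries preserve this bound, and by (1) so do side payments. Since every $w_m>0$, no agreement improves on honest reporting. ∎

We will also need a bound on $n_T(S)$. Any two parts of a smallest partition together cost more than $1$. Averaging over pairs gives
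$$n_T(S)\le1\quad\text{or}\quad n_T(S)<2\|c_T(S)\| . \tag{3}$$

## Appendix B: Efficient agreements and proof of Proposition 1

**Lemma 2.** *Let $\mathcal U\subseteq\mathbb R^M$ be convex and closed under adding $\lambda$-transfers, and let $u$ be Pareto optimal in $\mathcal U$. Then $u$ maximizes $w\cdot u'$ over $u'\in\mathcal U$ for some $w\in[\lambda,1]^M$ with $\max_mw_m=1$.*

*Proof.* Separate $\mathcal U-u$ from the open positive orthant. This gives a nonzero $w\ge0$ for which $u$ is a maximizer. Scale it so that its largest entry is $w_i=1$. Taking $1$ from any other agent $j$ and giving $\lambda$ to $i$ is a $\lambda$-transfer. Hence $\lambda-w_j\le0$. ∎

All the impossibility proofs use the counting value and the following notation. For each $T$, fix an efficient agreement that meets the assumed guarantee. Let $u(T)\ge0$ be its vector of expected utilities and $d(T)\ge0$ its vector of expected costs. Net incomes sum to at most $1$, so
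$$\|u(T)\|+\|d(T)\|\le1. \tag{4}$$
Let $w(T)$ be given by Lemma 2 for the set of utility vectors of all agreements at $T$.

Suppose that $T\le T'/K$ for some $K>1$. Agents with thresholds $T$ can copy the agreement for $T'$, which gives them at least $u(T')+(1-1/K)d(T')$. Therefore
$$\|u(T)\|\ \ge\ w(T)\cdot u(T)\ \ge\ w(T)\cdot\big(u(T')+(1-1/K)\,d(T')\big). \tag{5}$$

*Proof of Proposition 1.* For $1\le k\le MN$, write $u^k,d^k$ for the vectors at $T=\mathbf 1/k$. Here $\alpha^*=k$, so $\|d^k\|\ge\rho$. At $\mathbf 1/k$, copying the agreement for $\mathbf 1/(k-1)$ yields $u^{k-1}+d^{k-1}/k$. Both this vector and $u^k$ have equal entries, so efficiency gives $\|u^k\|\ge\|u^{k-1}\|+\rho/k$. Sum over $k=2,\dots,MN$ and apply (4) at $k=MN$. ∎

## Appendix C: Proof of Theorem 1

The teams form a set system of the kind used by Nisan and Wigderson (1994).

**Lemma 3.** *Let $r\ge3$ and $J\ge1$ be integers, and let $a=\lceil3r\ln(rJ^2)\rceil$. Among $ar$ agents there are teams $A_{\ell,s}$ of size $a$, for $0\le\ell<J$ and $s\in\mathbb Z_r$, such that teams with the same $\ell$ are disjoint and any two teams share at most $2a/r$ agents.*

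*Proof.* Identify the agents with $[a]\times\mathbb Z_r$. Choose independent uniform functions $g_\ell:[a]\to\mathbb Z_r$, and set $A_{\ell,s}=\{(i,g_\ell(i)+s):i\in[a]\}$. For $\ell\ne\ell'$, the size of $A_{\ell,s}\cap A_{\ell',s'}$ is binomial with mean $a/r$, and depends on $s,s'$ only through $s-s'$. By the Chernoff bound it exceeds $2a/r$ with probability at most $e^{-a/(3r)}\le1/(rJ^2)$. There are fewer than $rJ^2$ such events. ∎

**Common setup.** In part (a) of Theorems 1 and 2 we may assume $\lambda>0$. Indeed, collusion-proofness persists when $\lambda$ is lowered, and the claimed bounds are continuous in $\lambda$.

Take $r$ large in terms of $\lambda$ and $\varepsilon$, and apply Lemma 3 with $J=rL$. This uses $ar\le C\log(2L)$ agents. Let $V_\ell=(1+1/r)^\ell$, so that $V_J\ge2^L>MN$. Put $\kappa=(1-\lambda)(1-2/r)$. For a team $A$, let $w^A$ equal $1$ on $A$ and $\lambda$ elsewhere. For distinct teams $A$ and $A'$,
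$$w^A\cdot\mathbf 1_{A'}/a\le\lambda+(1-\lambda)\tfrac2r=1-\kappa. \tag{6}$$

**Part (a).** Form the teams inside $H$. If every task outside $H$ has value $0$, the zero schedule suffices. Otherwise rescale $v$ so that the best such task has value $1$. Let $\sigma=\kappa/(\lambda+\kappa)$, so that $\lambda\sigma=\kappa(1-\sigma)$.

Given $T$, choose $\ell$ with $V_\ell\le\alpha^*_{-H}<V_{\ell+1}$, and let $A=A_{\ell,0}$. Let $S$ be a cheapest plan that avoids $H$ and has $v(S)\ge V_\ell$. It is affordable, so there is a wage vector $q\ge\sigma c_T(S)$ supported outside $H$ with $\|q\|=\sigma$. Set
$$\mu_T=\sigma\delta_S,\qquad y_T=q+(1-\sigma)\mathbf 1_A/a .$$
This schedule is feasible. For stability take $w=w^A$, which gives $U\ge1-\sigma$. Consider any $T'$.

*Case 1: $T'$ selects another team.* By (6),
$$w\cdot y_{T'}\le\lambda\sigma+(1-\sigma)(1-\kappa)=1-\sigma\le U .$$
This implies both (S1) and (S2).

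*Case 2: $T'$ selects $A$.* Then $w\cdot y_{T'}=w\cdot y_T$. The plan for $T'$ avoids $H$ and has value at least $V_\ell$, so under $T$ it costs at least as much as $S$. All agents outside $H$ have weight $\lambda$, so (S1) holds. For (S2), note that $w_my_{T',m}\le\max\{\lambda\sigma,(1-\sigma)/a\}\le1-\sigma$.

Lemma 1 now gives $\tilde\alpha\ge(1-2\zeta)\sigma\alpha^*_{-H}/(1+1/r)$. The coefficient tends to $1-\lambda$ as $r\to\infty$ and $\zeta\to0$. For the counting value, $\alpha^*_{-H}\ge\alpha^*-|H|N$, which gives the regret bound.

**Part (b).** Let $K=\lceil4/\varepsilon\rceil$ and $\rho'=1-\lambda+\varepsilon/2$. Choose $R$ with $\rho'\sum_{j=0}^{R-1}\lambda^j>1$, and let $\eta=1/(2K^R)$. For $t=1,\dots,R$, put $k_t=K^t\lceil\eta MN\rceil$. Since $\eta MN\ge1$, we have $k_t\le MN$.

Write $u^t,d^t$ for the vectors of Appendix B at $T=\mathbf 1/k_t$. The assumed guarantee gives $\|d^t\|\ge1-\lambda+\varepsilon-1/K$. As $\|d^t\|\le1$, it follows that $(1-1/K)\|d^t\|\ge\rho'$. By (5),
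$$\|u^{t+1}\|\ge\lambda\big(\|u^t\|+\rho'\big).$$
Induction gives $\|u^R\|+\rho'\ge\rho'\sum_{j=0}^{R-1}\lambda^j>1$. This contradicts (4). ∎

## Appendix D: Proof of Theorem 2

**Part (a).** Use the common setup of Appendix C with $r\ge2/\lambda$. Let
$$\sigma=\frac{\kappa}{1+\kappa},\qquad\rho=\frac{\lambda\sigma}{\lambda+1/r}.$$
Thus $\sigma=\kappa(1-\sigma)$ and $\rho<1/2$.

Given $T$, choose $\ell$ with $V_\ell\le\alpha^*<V_{\ell+1}$, and fix an optimal affordable plan. One of the $r$ disjoint teams $A_{\ell,s}$ bears cost at most $1/r$ in that plan. Call this team $A$ and let $w=w^A$.

Let $S$ minimize $w\cdot c_T(S)$ over all plans with $v(S)\ge V_\ell$. Comparison with the optimal plan gives $w\cdot c_T(S)\le\lambda+1/r$. Hence $\|c_T(S)\|\le3/2$, and $n_T(S)\le2$ by (3). The same comparison shows that there is a vector $q\ge\rho\,c_T(S)$ with $w\cdot q=\lambda\sigma$. Any such $q$ has $\|q\|\le\sigma$. Set
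$$\mu_T=\rho\,\delta_S,\qquad y_T=q+(1-\sigma)\mathbf 1_A/a .$$
The schedule is feasible, and the weights $w$ give $U\ge1-\sigma$. Consider any $T'$.

*Case 1: $T'$ selects another team.* By (6),
$$w\cdot y_{T'}\le\sigma+(1-\sigma)(1-\kappa)=1-\sigma .$$
This implies (S1) and (S2).

*Case 2: $T'$ selects $A$.* Then $w\cdot y_{T'}=w\cdot y_T$, and (S1) follows from the minimality of $S$. Since $\lambda\kappa\le1/4$ and $a\ge2$,
$$w_my_{T',m}\le\lambda\sigma+\frac{1-\sigma}a=(1-\sigma)\Big(\lambda\kappa+\frac1a\Big)\le1-\sigma ,$$
which gives (S2).

By Lemma 1 the ratio is at least $(1-2\zeta)\rho/(1+1/r)$. This tends to $(1-\lambda)/(2-\lambda)$ as $r\to\infty$ and $\zeta\to0$.

**Part (b).** Suppose that a mechanism admits ratio $\rho=\frac{1-\lambda}{2-\lambda}+\varepsilon$. Let $K=\lceil4/\varepsilon\rceil$ and $\rho'=\rho-\varepsilon/2$. Choose $R\ge2$ with $\rho'\big(1+\sum_{j=0}^{R-2}\lambda^j\big)>1$, and assume $N\ge K^{2R}$.

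For $i\in[M]$ and $1\le t\le R$, let $T^{i,t}$ give threshold $K^{-2t}$ to agent $i$ and $K^{-2t+1}$ to everyone else. Then $\alpha^*=K^{2t}$. By (4), the agents other than $i$ perform at most $K^{2t-1}$ tasks in expectation. Hence $d_i(T^{i,t})\ge\rho-1/K$, and so $(1-1/K)\,d_i(T^{i,t})\ge\rho'$.

Let $U_t=\min_i\|u(T^{i,t})\|$. Given $i$ and $t<R$, choose an agent $j$ of weight $1$ in $w(T^{i,t+1})$. Since $T^{i,t+1}\le T^{j,t}/K$, inequality (5) gives
$$\|u(T^{i,t+1})\|\ge\lambda\|u(T^{j,t})\|+\rho' .$$
Thus $U_{t+1}\ge\lambda U_t+\rho'$, and $U_R\ge\rho'\sum_{j=0}^{R-2}\lambda^j$. It follows that $U_R+\rho'>1$, which contradicts (4). ∎

## Appendix E: Proof of Theorem 3

Write $\gamma=1-\lambda$. We have $1/L\le\Phi\le1$. For $\gamma>0$ we also have
$$\gamma(\gamma L)^{-2/(M+1)}\le\Phi,\quad\text{with equality if }\gamma L\ge1. \tag{7}$$

### E.1 The mechanism

Let $D=\lceil L\Phi\rceil$ and $\tau=\Phi/30000$. For $\xi\in\mathbb R^M$, write $|\xi|^2=\frac1M\sum_m\xi_m^2$.

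**Step 1: directions.** We find $\xi_0,\dots,\xi_{D-1}\in\mathbf 1^\perp\cap[-0.1,0.1]^M$ with
$$\tfrac\gamma2\,|\xi_i-\xi_j|^2\ge\tau\qquad(i\ne j). \tag{8}$$
If $D=1$, take $\xi_0=0$. Otherwise $\gamma L>1$ and $D\le2(\gamma L)^{(M-1)/(M+1)}$.

The orthogonal projection of the cube $[-0.05,0.05]^M$ onto $\mathbf 1^\perp$ lies in $[-0.1,0.1]^M$. Its $(M-1)$-dimensional volume is $\sqrt M\,10^{-(M-1)}$. The Euclidean unit ball in dimension $k$ has volume at most $(2\pi e/k)^{k/2}$. A $|\cdot|$-ball of radius $s$ in $\mathbf 1^\perp$ therefore has volume at most $(6s)^{M-1}$.

With $s=D^{-1/(M-1)}/60$, fewer than $D$ such balls cannot cover the projection. We can thus greedily choose $D$ points at pairwise distance at least $s$. By (7), $\gamma D^{-2/(M-1)}\ge\Phi/4$. Hence $\gamma s^2/2\ge\Phi/28800\ge\tau$, which proves (8).

**Step 2: bonuses.** For $0\le\ell<L$, let $\xi^\ell=\xi_{\ell\bmod D}$ and define
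$$b^\ell=\frac1M\Big[\Big(1+\frac{\tau\ell}D-\frac\gamma2|\xi^\ell|^2\Big)\mathbf 1+\xi^\ell\Big],\qquad g^\ell=\mathbf 1+\gamma\xi^\ell .$$
Since $\tau\ell/D\le1/30000$, every entry of $b^\ell$ is at least $0.8/M$, and $0.99\le\|b^\ell\|\le1.001$. The entries of $g^\ell$ lie in $[1-\gamma/10,1+\gamma/10]$. So $g^\ell$ is a positive multiple of a vector in $[\lambda,1]^M$, and $g^\ell\cdot t\le0$ for every $\lambda$-transfer $t$.

Direct expansion gives $W_\ell:=g^\ell\cdot b^\ell=1+\tau\ell/D+\frac\gamma2|\xi^\ell|^2\ge1$ and
$$g^\ell\cdot b^k-W_\ell=\frac{\tau(k-\ell)}D-\frac\gamma2|\xi^k-\xi^\ell|^2 .$$
For $k<\ell$ this is at most $-\tau$, because either $\ell-k\ge D$ or (8) applies. For $k\ge\ell$ it is at most $\tau(k-\ell)$. In both cases,
$$g^\ell\cdot b^k\le W_\ell-\tau+\tau\,2^{k-\ell}. \tag{9}$$

**Step 3: a menu.** Consider two kinds of pairs $(\mu,y)$.

- *Level-$k$ pairs* $(\frac\tau4\delta_S,\ b^k+q)$, where $0\le k<L$, $v(S)\ge2^k$, $q\ge0$ and $\|q\|\le\tau/4$.
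- *Solo pairs*, in which $\mu=0$ and $y$ pays $3/4$ to one agent and nothing to the others.

Let $\mathcal K$ be obtained by taking the convex hull of these pairs and adding arbitrary $\lambda$-transfers to $y$. This polyhedron does not depend on $T$. For every $\ell$, each $(\mu,y)\in\mathcal K$ satisfies
$$\sum_my_m\le1.01,\qquad g^\ell\cdot y\le W_\ell-\frac\tau2+4\cdot2^{-\ell}v(\mu). \tag{10}$$
The first inequality is immediate. For level-$k$ pairs, the second follows from (9), $g^\ell\cdot q\le\tau/2$ and $v(\mu)\ge\tau2^k/4$. For solo pairs, $g^\ell\cdot y\le0.825$. Convex combinations and transfers preserve both inequalities.

**Step 4: the schedule.** We let the mechanism carry out the cartel's bargain itself, as in the collusion-proofness principle (Tirole, 1986).

Given $T$, choose $\ell$ with $2^\ell\le\alpha^*<2^{\ell+1}$. An optimal affordable plan $S$, with $q=\frac\tau4c_T(S)$, gives a level-$\ell$ pair whose utility vector is $b^\ell$. The set
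$$\{(\mu,y)\in\mathcal K:\ y-c_T(\mu)\ge b^\ell\}$$
is therefore nonempty, and it is compact. Choose a point $(\mu,y)$ in it that maximizes total utility, and set $(\mu_T,y_T)=(\mu/2,y/2)$.

*Feasibility.* We have $y\ge c_T(\mu)$, $\|y\|\le1.01$ and $\|c_T(\mu)\|\le\|y\|-\|b^\ell\|\le0.02$. By (3), $\sum_S\mu(S)n_T(S)\le\tau/4+0.04$. The halved pair is thus feasible.

*Stability.* The vector $u=y-c_T(\mu)$ is Pareto optimal in $\mathcal U=\{y'-c_T(\mu'):(\mu',y')\in\mathcal K\}$. Take $w$ from Lemma 2. The pair $(\mu',y')$ chosen for any $T'$ lies in $\mathcal K$, which gives (S1) after halving. Every entry of that $y'$ is at least $0.8/M$, so
$$y'_m\le1.01-0.8\,(M-1)/M<3/4 .$$
The solo pairs show that $\frac34w_m\le w\cdot u$. This gives (S2) after halving.

*Value.* Since $y\ge b^\ell$, we have $g^\ell\cdot y\ge W_\ell$. By (10), $v(\mu)\ge\tau2^\ell/8>\tau\alpha^*/16$. Lemma 1 with $\zeta=0.01$ now gives ratio at least $0.98\,\tau/32>10^{-6}\Phi$. ∎

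### E.2 Suboptimality of any mechanism

Suppose that a mechanism admits ratio $\rho>0$ on homogeneous thresholds, and put $\Delta=\lambda\rho/2$. For $0\le\ell<L$, write $u^\ell,d^\ell,w^\ell$ for the vectors of Appendix B at $T=2^{-\ell}\mathbf 1$. Here $\alpha^*=2^\ell$, so $\|d^\ell\|\ge\rho$.

Let $z^\ell=u^\ell+d^\ell/2$. Then $z^\ell\ge0$ and $\|z^\ell\|\le1$. Inequality (5) with $K=2$ gives $w^\ell\cdot u^\ell\ge w^\ell\cdot z^k$ for $k<\ell$. Hence
$$w^\ell\cdot z^\ell\ge w^\ell\cdot z^k+\Delta\qquad(k<\ell). \tag{11}$$
It suffices to show that $\Delta\le60\Phi$.

**Case 1: $\Delta\ge2\gamma$.** By (11),
$$\|z^\ell\|\ge\lambda\|z^{\ell-1}\|+\Delta\ge\|z^{\ell-1}\|+\Delta/2 .$$
Also $\|z^0\|\ge\Delta$. Thus $L\Delta/2\le1$, and $\Delta\le2\Phi$.

**Case 2: $\Delta<2\gamma$.** Put $\theta=\Delta/(2\gamma)<1$. Let $\Lambda$ be the linear map that multiplies $\mathbf 1$ by $\gamma$ and fixes $\mathbf 1^\perp$ pointwise. Let $B_2$ be the Euclidean unit ball, and let $E=M^{-1/2}\Lambda B_2$.

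The ellipsoid $E$ lies in the $\ell_1$ unit ball. Since $M^{-1/2}B_2$ contains $[-1/M,1/M]^M$, we have $\operatorname{vol}E\ge\gamma(2/M)^M$. Moreover,
$$h_\ell:=\max_{z\in E}w^\ell\cdot z=\frac{\|\Lambda w^\ell\|_2}{\sqrt M}\le\frac{\|\Lambda\mathbf 1\|_2+\|\mathbf 1-w^\ell\|_2}{\sqrt M}\le2\gamma .$$

Consider the caps $E_\ell=\{z\in E:w^\ell\cdot z>(1-\theta)h_\ell\}$. Because $\theta h_\ell\le\Delta$, inequality (11) shows that $z^\ell+E_\ell$ misses $z^k+E$ for every $k<\ell$. The $L$ sets $z^\ell+E_\ell$ are therefore disjoint. They all lie in the $\ell_1$ ball of radius $2$, whose volume is $4^M/M!\le(4e/M)^M$.

Each $E_\ell$ is the image under $M^{-1/2}\Lambda$ of a cap of $B_2$ of height $\theta$. By convexity of the square, the map $(s,\xi)\mapsto(1-\theta+\theta s,\sqrt\theta\,\xi)$ on $\mathbb R\times\mathbb R^{M-1}$ sends the half-ball $\{s>0\}$ into such a cap. Its determinant is $\theta^{(M+1)/2}$, so $\operatorname{vol}E_\ell\ge\frac12\theta^{(M+1)/2}\operatorname{vol}E$. Comparing volumes gives
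$$\gamma L\,\theta^{(M+1)/2}\le2(2e)^M\le(2e)^{M+1}.$$
By (7), $\Delta=2\gamma\theta\le8e^2\gamma(\gamma L)^{-2/(M+1)}\le60\Phi$. ∎
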